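# Unique Factorization of Chiral Spectra into Finite-Level Summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We invert the addition law for Blue's functions. Suppose that a large-$N$ spectrum is the free sum of an unknown background and any number of chiral (reflection symmetric) spectra, each with finitely many levels. The background may be any freely infinitely divisible law plus finitely many singular laws of infinite support. We prove that, among decompositions of this form, the spectrum determines every finite-level summand and the background. Without chiral symmetry this fails already for three summands. For finite-level summands on a Gaussian background, we show that the Galois group of the Green's function is the full symmetric group, and we list all cases solvable by radicals. We also show that the density on any interval where it is positive fixes the whole spectrum within this Gaussian class.

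---

**1.** The spectrum of the Dirac operator carries the chiral condensate in its density at zero virtuality [1], and chiral random matrices give a simple way to model it [2]. In these models a mass, a Matsubara frequency or a population of instanton molecules enters as a matrix with a few distinct levels, to which a random matrix is added. At large $N$ the spectra combine by free convolution $\boxplus$ [3], which is the addition law for Zee's Blue's functions [4]. Nowak, Papp and Zahed [5] used this law to sort several QCD-inspired models into a cubic (Cardano) class and a quartic (Ferrari) class, and proposed to read the phase structure from the density of states.

This program raises an inverse question. A simulation delivers a spectrum, and one would like to know which ingredients produced it. Different models can look alike, and in [5] two of them are told apart by following their end-points as parameters vary. Can a single spectrum reveal how many ingredients there are, and what each of them is?

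For ordinary convolution it cannot, even for symmetric laws. The uniform law on $\{\pm1,\pm3,\pm5\}$ is the convolution of those on $\{\pm1\}$ and $\{0,\pm4\}$, and also of those on $\{\pm3\}$ and $\{0,\pm2\}$. In the free case, finitely supported measures are indecomposable [6], and every measure has a Khintchine decomposition, which in general is not unique [6,7]. Free deconvolution usually takes one summand as known [8]. Hayase [9] proved identifiability for the compound Wishart and signal-plus-noise models, and Ying [10] gave algorithms for an unknown noise level and for one-parameter families of sparse spectra. In these works the number of summands is prescribed.

Here we show that chiral symmetry makes the factorization unique for any number of finite-level summands. A probability measure on $\mathbb R$ is *finite-level* if its support is finite and has at least two points, its levels. It is *chiral* if it is invariant under $x\mapsto-x$. A *background* is the free convolution of a freely infinitely divisible law with finitely many (possibly no) Lebesgue-singular measures of infinite support. Backgrounds need not be symmetric or have moments. Examples are $\delta_0$, the semicircle $\sigma_t$ of variance $t$, and the Marchenko–Pastur and Cauchy laws.

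**Theorem 1.** *Let $\mu_1,\dots,\mu_k$ and $\nu_1,\dots,\nu_l$ be chiral finite-level measures, with $k,l\ge0$, and let $\lambda,\lambda'$ be backgrounds. If*
$$\mu_1\boxplus\cdots\boxplus\mu_k\boxplus\lambda=\nu_1\boxplus\cdots\boxplus\nu_l\boxplus\lambda' ,$$
*then $k=l$, the two lists agree up to order, and $\lambda=\lambda'$.*

Call $\mu_1\boxplus\cdots\boxplus\mu_k\boxplus\sigma_t$ a *Gaussian model* if $k\ge0$, $t>0$ and the $\mu_j$ are finite-level, chiral or not.

**Theorem 2.** *(a) The Green's function of a Gaussian model is algebraic, of some degree $n\ge2$, and its Galois group over $\mathbb C(z)$ is $S_n$.*

*(b) It is solvable by radicals in exactly four cases: no summand ($n=2$); one two-level summand ($n=3$); one three-level summand ($n=4$); and $k\geq2$ translates of one two-level measure ($n=4$).*

*(c) Two Gaussian models whose densities are equal and positive on some interval are the same measure. If the summands of both are chiral, they have the same $t$ and the same summands.*

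**Theorem 3.** *There are two triples of finite-level measures, each with $2$, $4$ and $4$ levels, that have the same free convolution, although no member of one triple is a translate of a member of the other. One of the two triples can be taken chiral.*

In section 2 we turn a linear relation between Blue's functions into a relation between subgroups of a monodromy group. In section 3 we show that chiral symmetry forbids such relations, which proves Theorem 1. Section 4 proves Theorem 2. In section 5 we apply the results to the models of [5] and construct the example of Theorem 3. Section 6 contains our conclusions.

&nbsp;

**2.** Let $\mathbb H$ be the upper half-plane. For a probability measure $\mu$ put
$$G(z)=\int\frac{d\mu(x)}{z-x},\qquad F=\frac1G:\mathbb H\to\mathbb H .$$
It is convenient to take the Blue's function $B=G^{-1}$ at reciprocal argument, and to write
$$\omega(\zeta)=B(1/\zeta)=F^{-1}(\zeta),\qquad \phi(\zeta)=\omega(\zeta)-\zeta .$$

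We use the following facts from [11]. On a cone $\Lambda=\{|\mathrm{Re}\,\zeta|<\mathrm{Im}\,\zeta,\ \mathrm{Im}\,\zeta>y_0\}$ with $y_0$ large, $F$ has an analytic right inverse $\omega$ with $\omega(\zeta)/\zeta\to1$ at infinity. We call it the *principal* branch. The function $\phi$ determines $\mu$, and the addition law reads
$$\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu .\tag{1}$$
If $\mu$ is freely infinitely divisible, $\phi$ extends analytically to $\mathbb H$.

If $\mu$ has $p$ levels, $F$ is rational of degree $p$ and preserves both half-planes and the extended real line. It is thus conjugate to a finite Blaschke product, and it has no critical value on the extended real line.

Consider finitely many such functions $F_j$, of degrees $p_j\geq 2$, and take $y_0$ so large that $\Lambda$ contains none of their critical values. Loops in $\mathbb H$ that start at $\zeta_0\in\Lambda$ and avoid the critical values permute all the fibers $F_j^{-1}(\zeta_0)$ simultaneously. They form a finite permutation group $\Gamma$, transitive on each fiber. Let $H_j\subset\Gamma$ be the stabilizer of the principal point $\omega_j(\zeta_0)$. Since $\Lambda$ is convex, the choice of $\zeta_0$ is immaterial.

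A large circle around all the critical values is homotopic to the boundary of $\mathbb H$, which covers itself $p_j$ times under $F_j$. This circle therefore gives an element $c\in\Gamma$ that acts on the $j$-th fiber as a $p_j$-cycle, for every $j$. The use of such a cycle goes back to Ritt, and it is central in the work of Fried and of Pakovich and Muzychuk on polynomials [12].

**Proposition 4.** *Let $\mu_1,\dots,\mu_r$ be singular measures other than point masses, and let $J$ be the set of indices of the finite-level ones. Suppose that $\sum_{j=1}^ra_j\phi_j$, with real $a_j$, extends analytically to $\mathbb H$. Then, on the monodromy group $\Gamma$ of the finite-level measures,*
$$\sum_{j\in J}a_j\,1_{H_j}=0 .\tag{2}$$

*Proof.* We first construct a monodromy group for all $r$ functions. Since $\mu_j$ is singular, $F_j$ has real boundary values almost everywhere, that is, it is inner.

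We need a classical property of inner functions [13]. Let $\Delta$ be a disc with closure in $\mathbb H$, and let $V$ be a component of $F_j^{-1}(\Delta)$. Then the open set $F_j(V)$ is dense in $\Delta$. Otherwise, take the Green function of $\Delta$ with pole outside $\overline{F_j(V)}$, compose it with $F_j$ on $V$, and extend it by zero. The result is a bounded subharmonic function on $\mathbb H$, positive on $V$, with boundary values zero almost everywhere. This is impossible.

For $j\notin J$, the inner function $F_j$ is not rational. By Frostman's theorem [13] it takes every value outside a set of capacity zero infinitely often. The values taken infinitely often thus form a dense $G_\delta$. By Baire's theorem there is a dense set $Z\subset\mathbb H$ whose points $\zeta$ have three properties:

- $\zeta$ is not a critical value of any $F_j$.
- $F_j^{-1}(\zeta)$ is infinite for $j\notin J$.
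- If $\zeta$ lies in a disc $\Delta$ as above with rational center and radius, then $\zeta\in F_j(V)$ for every $j$ and every component $V$ of $F_j^{-1}(\Delta)$.

By a lift of a path we mean a lift through $F_j$ that avoids the critical points. Fix two end-points in $Z$ and a preimage of the first. The paths that lift from this preimage form an open set in the uniform metric, and on this set the end of the lift is locally constant.

They also form a dense set. To see this, cover a given path by a chain of small rational discs, and choose a point of $Z$ in each overlap. In each disc, the current component $V$ contains a preimage of the next chosen point, and we can reach it inside $V$ without meeting a critical point. The image of the resulting path is close to the given one.

Call a path *admissible* if both it and its reverse lift from every point of every fiber. The fibers are countable, so admissible paths are dense, again by Baire's theorem. Admissible loops at a point $\zeta_0\in Z\cap\Lambda$ therefore define a permutation group $\tilde\Gamma$ of the fibers, which maps onto $\Gamma$. It is transitive on each fiber: join two points of the fiber by a path avoiding critical points, and approximate its image by an admissible loop. Hence the stabilizer $\tilde H_j$ of $\omega_j(\zeta_0)$ has infinite index for $j\notin J$.

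Next we show that distinct $w,w'$ with $F_j(w)=F_j(w')=\zeta$ satisfy
$$\mathrm{Im}\,w+\mathrm{Im}\,w'\le\mathrm{Im}\,\zeta .\tag{3}$$
On $L^2(\mu_j)$, let $A$ be multiplication by $x$ and let $P$ be the projection on the constants. The functions $1/(w-x)$ and $1/(w'-x)$ are eigenvectors of $A+\zeta P$ with eigenvalues $w$ and $w'$. Compute the trace of this operator on their span in an orthonormal basis $e_1,e_2$. Its imaginary part is $(\|Pe_1\|^2+\|Pe_2\|^2)\,\mathrm{Im}\,\zeta$, which gives (3).

Now take $g\in\tilde\Gamma$. Continue the principal branches along a loop representing $g$, and then along an admissible path in $\Lambda$ to a point $\zeta\in Z\cap\Lambda$. We arrive at preimages $w_j$ of $\zeta$, and $w_j=\omega_j(\zeta)$ exactly when $g\in\tilde H_j$. Since $\sum a_j\phi_j$ is single-valued,
$$\sum_{j:\ g\notin\tilde H_j}a_j\,\big(\omega_j(\zeta)-w_j\big)=0 .$$
Let $\zeta\to\infty$ in $Z\cap\Lambda$. Then $\mathrm{Im}\,\omega_j/\mathrm{Im}\,\zeta\to1$, and so by (3) $\mathrm{Im}\,w_j/\mathrm{Im}\,\zeta\to0$ for the indices in this sum. Taking imaginary parts, we find that their coefficients add up to zero. Equivalently,
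$$\sum_{j=1}^ra_j1_{\tilde H_j}=a,\qquad a=\sum_{j=1}^ra_j .$$

The function $\sum_{j\in J}a_j1_{\tilde H_j}-a$ is constant on the cosets of the kernel of $\tilde\Gamma\to\Gamma$, and it vanishes outside $\bigcup_{j\notin J}\tilde H_j$. If it were nonzero on one coset, finitely many translates of this union would cover $\tilde\Gamma$. By B. H. Neumann's lemma [14], no group is covered by finitely many cosets of subgroups of infinite index. So the function is zero. Finally, $c$ lies in no $H_j$, and evaluation at $c$ gives $a=0$. ∎

We also record that the subgroup remembers the measure. If $H_i=H_j$, the two coverings are isomorphic, by a map taking $\omega_i(\zeta)$ to $\omega_j(\zeta)$. This map extends over the finitely many punctures to an automorphism of $\mathbb H$, and it is asymptotic to the identity at infinity. It is therefore a translation, and $\mu_j$ is a translate of $\mu_i$. In particular,
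$$\text{distinct chiral finite-level measures have distinct subgroups }H_j.\tag{4}$$

&nbsp;

**3.** Relations like (2) resemble those behind the isospectral constructions of Gassmann and Sunada [15], and we shall see in section 5 that nontrivial ones do occur. Chiral symmetry supplies a reflection that excludes them.

Suppose that the finite-level measures are chiral. Take $\zeta_0=iy$ with $y$ large, and represent $c$ by the circle with diameter $[i/y,\,iy]$. Identify the $j$-th fiber with $\mathbb Z_{p_j}$ through $x\mapsto c^x\omega_j(\zeta_0)$. The reflection $\zeta\mapsto-\bar\zeta$ commutes with each $F_j$, fixes $\zeta_0$ and $\omega_j(\zeta_0)$, and reverses $c$. It therefore acts on every fiber as $x\mapsto-x$. If $\tilde g$ is the mirror image of the loop $g$, then $\tilde g(-x)=-g(x)$ on all fibers at once.

The next lemma is the heart of the proof. It uses Schur's method of reducing convolution powers modulo a prime [16]. A reflection plays a similar role in the theorem that no nontrivial cyclic difference set has the multiplier $-1$ [17]. Write $\chi(x)=e^{2\pi ix/n}$.

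**Lemma 5.** *Let $\pi_1,\pi_2$ be two actions of a group $\Gamma$ on $\mathbb Z_n$, and let $H_1,H_2$ be the stabilizers of $0$. Assume that*

*(i) some $c\in\Gamma$ acts as $x\mapsto x+1$ in both actions;*

*(ii) for every $g$ there is a $\tilde g$ with $\pi_a(\tilde g)(-x)=-\pi_a(g)x$ for all $x$ and for $a=1,2$.*

*Let $D=\pi_2(H_1)\,0$. If $\sum_{x\in D}\chi(x)\neq0$, then either $H_1=H_2$, or $n$ is even and $H_1=c^{n/2}H_2c^{-n/2}$.*

*Proof.* We identify sets with their indicator functions. Let $\mathcal M_{ab}$ be the space of real functions $f$ on $\mathbb Z_n$ such that
$$f\big(\pi_b(g)y-\pi_a(g)x\big)=f(y-x)\qquad\text{for all }g,x,y .$$
It contains the constants, and it contains every function of each of its members. Composition of kernels gives $\mathcal M_{ab}*\mathcal M_{bb'}\subset\mathcal M_{ab'}$. If $f\in\mathcal M_{ab}$, then $f(-x)$ lies in $\mathcal M_{ba}$ by transposition, and in $\mathcal M_{ab}$ by (ii). Hence $\mathcal M_{12}=\mathcal M_{21}$. Call this space $\mathcal M$, and put $\mathcal A=\mathcal M_{11}\cap\mathcal M_{22}$. Then
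$$\mathcal M*\mathcal M\subset\mathcal A,\qquad\mathcal A*\mathcal M\subset\mathcal M,\qquad\mathcal A*\mathcal A\subset\mathcal A .$$
In particular, odd convolution powers preserve $\mathcal M$.

By (i), $\mathcal M$ consists of the functions that are constant on the orbits of $\pi_2(H_1)$. It suffices to show that $\{0\}$ or $\{n/2\}$ belongs to $\mathcal M$. Indeed, $H_1$ then fixes that point under $\pi_2$, and it equals the stabilizer of the point because both have index $n$.

*Step 1: multiplication by units.* For a set $S$ and a prime $p$,
$$S^{*p}\equiv\sum_{x\in S}\delta_{px}\pmod p .\tag{5}$$
If $S\in\mathcal M$ and $p\nmid2n$, this gives $pS\in\mathcal M$. Every unit $u$ of $\mathbb Z_n$ is represented by a product of such primes, so $uS\in\mathcal M$. The points $e$ with $2e=0$ are fixed by all units. Hence the $\pi_2(H_1)$-orbit of such a point is invariant under all units. This applies in particular to $D$.

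*Step 2: odd $n$.* We prove a slightly stronger statement: if $n$ is odd and some $f\in\mathcal M$ has $\sum f\chi\ne0$, then $\pi_1=\pi_2$.

By (5) with $p=2$, every set $S$ in $\mathcal M$ or in $\mathcal A$ has $2S\in\mathcal A$. Some positive power of $2$ equals $1$ in $\mathbb Z_n$, so $\mathcal M\subset\mathcal A$. Therefore
$$f\big(\pi_2(g)y-\pi_1(g)x\big)=f(y-x)=f\big(\pi_2(g)y-\pi_2(g)x\big)$$
for all $y$. So $\pi_1(g)x-\pi_2(g)x$ is a period of $f$. Since $\chi$ is faithful and $\sum f\chi\neq0$, the only period is $0$.

*Step 3: even $n$.* Put $h=n/2$. We shall find a symmetric set $E\in\mathcal M$ with
$$1_E(x)-1_E(x+h)=\pm\big(\delta_0(x)-\delta_h(x)\big).\tag{6}$$

Let $S\in\mathcal M$ be invariant under units. Membership in $S$ then depends only on the order of an element. So $1_S=\sum_{d|n}t_d1_{C_d}$, where $C_d$ is the subgroup of order $d$, and $\sum_S\chi=t_1$. Let $u_S$ be the part of this expansion with $d$ odd. Since $h\in C_d$ for even $d$,
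$$1_S(x)-1_S(x+h)=u_S(x)-u_S(x+h).\tag{7}$$

The support of $u_S$ consists of elements of odd order and is invariant under doubling. By (5) and (7), it is exactly the set where $S*S$ is odd. It therefore belongs to $\mathcal A$.

A set in $\mathcal A$ generates a subgroup in $\mathcal A$, as one sees by adjoining $0$ and taking the support of a high convolution power. So $\mathcal A$ contains a largest subgroup $M$ of odd order, and every $u_S$ is supported in $M$. Since $M\in\mathcal A$, both actions permute the cosets of $M$.

Applying (7) to $D$ gives
$$\sum_{x\in M}\chi(x)\big[1_D(x)-1_D(x+h)\big]=\sum u_D\,\chi=\sum_D\chi\neq0 .$$
Choose $e\in\{0,h\}$ with $\sum_{x\in M}\chi(x)1_D(x+e)\ne0$. Let $\Gamma'$ be the subgroup that preserves $M$ under $\pi_1$ and $e+M$ under $\pi_2$. It acts on the cyclic group $M$ in two ways, by $\pi_1(g)$ and by $x\mapsto\pi_2(g)(x+e)-e$. These actions satisfy (i), with $c^{n/|M|}$ in place of $c$, and they satisfy (ii) because $-e=e$. The function $1_D(x+e)$ on $M$ lies in their space $\mathcal M$. By Step 2, the two actions coincide.

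Let $E=\pi_2(H_1)\,e$. If $g\in H_1$ sends $e$ into $e+M$, then $g\in\Gamma'$, and so $g$ fixes $e$. Thus $E\cap(e+M)=\{e\}$. Since $H_1$ is transitive on $E$, the set $E$ meets every coset of $M$ at most once.

By Step 1, $E=-E$. The coset $e+h+M$ is also symmetric, so the only point of $E$ that it can contain is $e+h$. If $e+h\in E$, then $E=D$ and $D\cap(M\cup(h+M))=\{0,h\}$. By (7) this would give $u_D=0$, which is false. Hence $E\cap(M\cup(h+M))=\{e\}$, and (7) applied to $E$ gives (6).

*Step 4: isolating a point.* Let $f=\pm(1_E-|E|/n)$, with the sign in (6). Its Fourier transform $\hat f(m)=\sum f\chi^m$ is real, vanishes at $m=0$, and equals $1$ at every odd $m$. By interpolation there is an odd real polynomial that agrees with the sign function on the values of $\hat f$. Applying it to $f$, with convolution as the product, we obtain $U\in\mathcal M$ with $\hat U=\mathrm{sgn}\,\hat f$. Then
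$$U(x)-U(x+h)=\delta_0(x)-\delta_h(x),\qquad\sum_xU(x)^2\le1-\frac1n .$$

Let $e'\in\{0,h\}$ be the point where $|U|$ is larger (either one in case of a tie), and put $b=|U(e')|$. Since $U(0)-U(h)=1$, we have $b\ge1/2$, and $|U|\geq|1-b|$ at the other point.

Suppose that $U(x)=U(e')$ for some $x\neq e'$. Then $x\notin\{0,h\}$, so $U(x+h)=U(x)$, and
$$\sum U^2\ge3b^2+(1-b)^2=1+2b(2b-1)\ge1 .$$
This is a contradiction. So $\{e'\}$ is a level set of $U$, and it belongs to $\mathcal M$. ∎

**Proposition 6.** *The indicator functions $1_{H_j}$ of distinct chiral finite-level measures are linearly independent over $\mathbb R$. Hence so are the functions $\phi_j$.*

*Proof.* Suppose that $\sum a_j1_{H_j}=0$ is a nonempty relation with all $a_j\ne0$. Number the measures so that $n=p_1$ is the largest of the $p_j$.

On each permutation representation $\ell^2(\mathbb Z_{p_j})$ the eigenvalues of $c$ are simple. These representations are therefore multiplicity free, and their irreducible summands are spanned by characters. Let $V$ be the summand of $\ell^2(\mathbb Z_{p_1})$ that contains $\chi$. Let $P_j$ be the orthogonal projection of $V$ on its $H_j$-fixed vectors. Summing the relation against the representation $V$ gives
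$$\sum_ja_j|H_j|\,P_j=0 .\tag{8}$$

By Frobenius reciprocity, the rank of $P_j$ is the multiplicity of $V$ in $\ell^2(\mathbb Z_{p_j})$, so it is $0$ or 1. It can be $1$ only if $p_j=n$, because $c$ has an eigenvalue of order $n$ on $V$. In that case the range of $P_j$ is spanned by the $V$-component $v_j$ of $\delta_0\in\ell^2(\mathbb Z_{p_j})$, which is nonzero because $\delta_0$ contains every character.

Suppose that $j\neq1$ and $P_jv_1\neq0$, so that also $P_1v_j\ne0$. Take $\pi_1$ and $\pi_2$ to be the actions on the first and the $j$-th fiber, and define $D$ as in Lemma 5. Convolution with $1_D$ intertwines $\pi_1$ with $\pi_2$. It sends $\delta_0$ to $1_D$, whose $V$-component is $|D|P_1v_j\neq0$. By Schur's lemma it is injective on $V$, so it does not annihilate $\chi$. This means that $\sum_D\chi\neq0$. Lemma 5 and (4) now give $H_j=c^{-n/2}H_1c^{n/2}$. There is at most one such $j$.

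Apply (8) to $v_1$. We conclude that such a $j$ exists and that $P_jv_1$ is a nonzero multiple of $v_1$. So $H_j$ fixes $v_1$. But the vectors $c^xv_1$, $0\le x<n$, are distinct, since their $\chi$-components are. The stabilizer of $v_1$ thus has index at least $n$, and it equals $H_1$. Hence $H_j\subset H_1$, and the two are equal because they have the same index. This contradicts (4).

The statement about the $\phi_j$ follows from Proposition 4. ∎

*Proof of Theorem 1.* Apply (1) to both sides and subtract. The infinitely divisible parts contribute a function analytic on $\mathbb H$. Proposition 4 therefore applies to the distinct singular measures that occur, with $a_j$ the difference of their multiplicities on the two sides. By Proposition 6, $a_j=0$ for each finite-level measure. After these terms are cancelled, what remains is $\phi_\lambda=\phi_{\lambda'}$. ∎

&nbsp;

**4.** For a Gaussian model, (1) says that $\zeta=1/G(z)$ satisfies
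$$z=\zeta+\sum_{j=1}^k(\omega_j-\zeta)+\frac t\zeta,\qquad F_j(\omega_j)=\zeta .\tag{9}$$
For $k=1$ this is Pastur's equation [18].

Let $X$ be the compact Riemann surface of the principal germ $(\omega_1,\dots,\omega_k)$ as a function of $\zeta$. Let $d$ and $n$ be the degrees of $\zeta$ and $z$ on $X$. Over the extended real $\zeta$-axis, $X$ is unramified and all the $\omega_j$ are real. Complex conjugation acts on $X$, fixes precisely the points over this axis, and exchanges the two sets $X^\pm=\{\pm\mathrm{Im}\,\zeta>0\}$.

The poles of $z$ are simple and real, and they are of two kinds.

- At each of the $d$ points over $\zeta=0$ we have $z=t/\zeta+\epsilon+O(\zeta)$. Here $\epsilon$ is a sum of levels, one from each $\mu_j$.
- At a point over $\zeta=\infty$ where $m$ of the $\omega_j$ are finite, we have $z=(1-m)\zeta+O(1)$. This is a pole unless $m=1$. Only the principal point has $m=0$.

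In particular $n\ge d+1$. Near $z=\infty$ the branches of $G=1/\zeta$ have the corresponding forms
$$\frac{z-\epsilon}t+O(1/z)\qquad\text{or}\qquad O(1/z),\tag{10}$$
and both forms occur. There are no poles of $G$ over finite $z$.

*Proof of Theorem 2(a).* The function $z$ is real or infinite on the boundary of $X^+$. The number of preimages in $X^+$ of a point $z\in\mathbb H$, counted with multiplicity, is therefore constant. Near $z=i\infty$ only the principal pole contributes, so this number is one. This preimage is the physical sheet, on which $1/\zeta$ is the Green's function.

Consider a ramification point of index $e\geq2$ over a real value $z_0$. It cannot lie in $X^+$, where it would give $e$ preimages of nearby points of $\mathbb H$. By conjugation it cannot lie in $X^-$. So it is real, and $z-z_0=\pm s^e$ in a real local coordinate with $X^+=\{\mathrm{Im}\,s>0\}$. This gives at least $\lfloor e/2\rfloor$ preimages in $X^+$. Hence there is only one ramification point over $z_0$, and $e\le3$. The local monodromy is a transposition or a 3-cycle, and it moves the physical sheet.

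Base the monodromy group of $z$ at a large real point. It is generated by these cycles and by loops contained in one of the two half-planes. Such loops generate a subgroup $K_0$ that fixes the physical sheet. The $K_0$-conjugates of the cycles all move the physical sheet, and they generate a normal subgroup $K$ such that $KK_0$ is the whole group. Thus $K$ is transitive, and in particular real branch values exist.

To the right of the largest real branch value, all $n$ preimages are real. This excludes $e=3$ there, so one of our cycles is a transposition. Start from this transposition, and adjoin the other transpositions and 3-cycles one at a time. They all move one common sheet, so at each stage they generate the full symmetric group of the sheets moved so far. Hence $K=S_n$.

By (10), the $n$ branches of $G$ are not all equal. Since $S_n$ is primitive, they are distinct. So $G$ has degree $n$ and Galois group $S_n$. ∎

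*Proof of Theorem 2(b).* By (a), $G$ is solvable by radicals exactly when $n\le4$, and then $d\le3$. If $k=0$, we have $n=2$.

Let $k\ge1$ and $d\le3$. Each $p_j\geq2$ divides $d$, so $p_j=d$ and $\omega_j$ has degree one on $X$. The $\omega_j$ all have their only pole at the principal point, with the same principal part. They therefore differ by constants, and the $\mu_j$ are translates of one measure.

For any $k\geq1$ translates of a $p$-level measure we have $d=p$, and the $p-1$ other points over $\zeta=\infty$ have $m=k$. Thus $n=p+1$ if $k=1$, and $n=2p$ if $k\ge2$. The list follows. ∎

*Proof of Theorem 2(c).* Use primes for the second model, and shrink the interval so that it contains no branch value of either model. On the interval, let $G_0$ be the boundary value of the Green's function from above, and let $G_1=\overline{G_0}$. These are distinct branches, and equality of the densities means that
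$$G_0-G_1=G_0'-G_1' .\tag{11}$$

Continue (11) along all loops that avoid both sets of branch values. By (a), we obtain
$$\{G_a-G_b:\ a\neq b\}=\{G'_a-G'_b:\ a\ne b\}.$$
The span of the first set is a nonzero quotient of the irreducible standard representation of $S_n$, so it has dimension $n-1$. The set is therefore a root system of type $A_{n-1}$, and likewise for the second model. It follows that $n=n'$. The automorphisms of this root system are permutations, possibly followed by an overall sign. Hence
$$G'_{\pi(a)}=r\pm G_a\qquad\text{for all }a,$$
for some permutation $\pi$, one choice of sign and one germ $r$. If $n=2$, we may take the plus sign. Summing over $a$ shows that $r$ is rational with no finite poles. By (10) it is a polynomial of degree at most one.

Suppose that the sign is minus and $n\geq3$, so that $k\ge1$. Compare the slopes at infinity using (10). The branches $r-G_a$ of smaller slope are those for which $G_a$ has the first form, and they must be $O(1/z)$. This forces all the sums $\epsilon$ on $X$ to be equal. However, continuing the principal germ to $\zeta=0$ along the positive axis gives the sum of the largest levels, while the negative axis gives the sum of the smallest. These differ, so the sign is plus.

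Now (11) gives $\pi(0)=0$, so that $G'=r+G$ on $\mathbb H$. Both Green's functions vanish at infinity, so $r=0$ and the measures are equal. The last assertion follows from Theorem 1. ∎

&nbsp;

**5.** We now return to the QCD-inspired models. Consider the Dirac operator
$$\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad W=\sum_{j=1}^kU_jD_jV_j+\sqrt t\,R .$$
Here the $U_j,V_j$ are independent Haar unitaries, and $R$ is an independent complex Gaussian matrix with entries of variance $1/N$. Let the symmetrized singular value distribution of $D_j$ tend to a finite-level measure $\mu_j$. The limiting spectrum is then $\mu_1\boxplus\cdots\boxplus\mu_k\boxplus\sigma_t$ [19].

By Theorem 1, this spectrum determines $k$, $t$ and every $\mu_j$. If $t>0$ and the condensate is nonzero, the density is positive near the origin. By Theorem 2(c), an arbitrarily small neighborhood of zero virtuality then contains the same information.

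• *One flavor, and finite temperature.*

A mass $m$ or a single Matsubara frequency $\pi T$ gives one two-level summand. By Theorem 2(b), these are the only Gaussian models in the Cardano class, up to a shift and a change of the two weights. By Theorem 1, no other choice of chiral finite-level summands and background reproduces their spectrum.

Keeping $q\ge2$ pairs of Matsubara frequencies in the deterministic matrix gives $2q$ levels and the Galois group $S_{2q+1}$. There is then no solution by radicals at any $T>0$. More generally, the restriction of closed solutions of Pastur's equation to at most three levels, stated in [5] on the basis of the degree, holds for every choice of levels and weights.

• *Instanton molecules.*

A fraction $0<\alpha<1$ of unpaired instantons, with hopping strength $b>0$ in the molecules, gives the three-level summand $\alpha\delta_0+\frac{1-\alpha}2(\delta_b+\delta_{-b})$. This is a Ferrari model, and its condensate is nonzero [5]. Its density near zero therefore singles it out among all Gaussian models with chiral summands, and fixes $\alpha$, $b$ and $t$. Theorem 2(b) shows that the Ferrari class has exactly one further family, made of several free copies of a two-level summand.

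• *Lattice with $2+1$ flavors.*

This spectrum is a weighted average of Cardano spectra, and it was noted in [5] that it can resemble a Ferrari spectrum. In fact, no finite average of Gaussian models with $n\le3$ agrees with a Gaussian model with $n\geq4$ on any interval of positive density.

Indeed, on a subinterval the density of the average lies in a compositum of splitting fields of cubics and quadratics. The Galois group of such a field has an abelian commutator subgroup, and so do its quotients. The density of the second model is proportional to $G_0-G_1$, whose conjugates generate a field with group $S_n$. For $n\geq4$ the commutator subgroup of $S_n$ is not abelian.

• *Summands that break chiral symmetry.*

Wilson terms are not chiral, even when the total spectrum is symmetric. The following construction proves Theorem 3, and shows that symmetry of the total cannot replace symmetry of the summands.

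For $\xi\in\mathbb H$ let
$$F_\xi(\omega)=\frac{4\omega^2-|\xi|^2}{4\omega-2\,\mathrm{Re}\,\xi},\qquad \omega_\xi(\zeta)=\frac{\zeta+|\zeta-\xi|}2\quad(\zeta\text{ real and large}).$$
Then $F_\xi$ belongs to a measure with levels $\pm|\xi|/2$ and variance $(\mathrm{Im}\,\xi)^2/4$, and $\omega_\xi$ is its principal inverse. A composition of two such functions belongs to a four-level measure, and the variances add under composition.

Fix $\xi,\eta\in\mathbb H$. Let $\eta_\pm\in\mathbb H$ be the solutions of $F_\xi=\eta$, and let $\xi_\pm\in\mathbb H$ be those of $F_\eta=\xi$. Consider the triples
$$\big(F_\eta,\ F_\xi\circ F_{\eta_+},\ F_\xi\circ F_{\eta_-}\big)\qquad\text{and}\qquad\big(F_\xi,\ F_\eta\circ F_{\xi_+},\ F_\eta\circ F_{\xi_-}\big).$$
Put $u=\omega_\xi(\zeta)$ and $v=\omega_\eta(\zeta)$. The principal inverses of the first triple add up to
$$u+v+\tfrac12\big(|u-\eta_+|+|u-\eta_-|\big).\tag{12}$$

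The quadratic equation for $\eta_\pm$ gives
$$\eta_++\eta_-=\eta,\qquad(\eta_+-\eta_-)^2=(\eta-\xi)(\eta-\bar\xi),$$
$$(u-\eta_+)(u-\eta_-)=(\zeta-\eta)\big(u-\tfrac12\mathrm{Re}\,\xi\big).$$
With $P=|\zeta-\xi|$ and $Q=|\zeta-\eta|$, the parallelogram law now yields
$$\big(|u-\eta_+|+|u-\eta_-|\big)^2=\tfrac12(P+Q)^2+P(\zeta-\mathrm{Re}\,\eta)+Q(\zeta-\mathrm{Re}\,\xi)+\tfrac12|\eta-\xi|\,|\eta-\bar\xi| .$$
The right side is symmetric in $\xi$ and $\eta$. So is (12), and by (1) the two triples have the same free convolution.

Take $\xi=8i$ and $\eta=10i$. Then $\eta_\pm=8i,\,2i$ and $\xi_\pm=\pm3+4i$. The first triple consists of odd functions, so it is chiral. Its variances are $25,32,17$, while those of the second triple are $16,29,29$. No member of one is therefore a translate of a member of the other. ∎

In this example the two-level summand is a mass term with levels $\pm5$ in one description and $\pm4$ in the other, and the spectra are identical.

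&nbsp;

**6.** We have shown that the addition law can be inverted for chiral finite-level summands. Their Blue's functions, with the common pole removed, are linearly independent, and no background of the class considered here can conceal or imitate them. The proof uses two features of the monodromy: the full cycle given by the boundary of the half-plane, and the reflection given by chirality. Theorem 3 shows that the second cannot be dropped. For a Gaussian background the Galois group is always as large as possible. This completes the list of models solvable by radicals, and it makes any interval of positive density sufficient to identify a model with chiral summands.

These are exact statements about limiting spectra of matrix models. They give no error bounds for reconstruction from noisy or finite-$N$ data, and they do not assert that the QCD Dirac operator belongs to this class. Singular summands with infinitely many levels are determined here only collectively, as part of the background. Whether chiral symmetry separates arbitrarily many of those as well is a question that we leave open.

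&nbsp;
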